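# A Short Proof of the Null Limit of the Cumulative Penalized Likelihood Ratio Test for a Change Point

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Theorem 1 of Xing, Shang, Miao and Du (XSMD below), the asymptotic normality of their change point statistic under the null hypothesis. The statistic involves only minimum values of a penalized likelihood, and each such value can be trapped between two explicit integrals without locating the minimizer. The same preliminaries give their localization result, Theorem 2, with a better rate. The procedures and statements come first, then three elementary lemmas, then the proofs.

## S.1 Algorithms

Let $X_1,\dots,X_n$ be independent observations in $\mathcal X\subset\mathbb R^d$, with log-densities in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Under $H_0$ they share a fixed log-density $\eta_0$. Under $H_1$ the log-density is $\eta_p$ for $i\le\tau_0$ and $\eta_q$ for $i>\tau_0$, and these define two different fixed distributions. In that case put $\eta_0=\eta_p$.

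Let $J$ be the roughness penalty, a positive semidefinite symmetric bilinear form on $\mathcal H$, and write $J(g)=J(g,g)$. For a segment $I$ of indices, the penalized likelihood of Silverman [1982] is

$$\ell_I(\eta)=-\sum_{i\in I}\eta(X_i)+|I|\int_{\mathcal X}e^{\eta(x)}dx+|I|\frac\lambda2J(\eta).$$

Fix a minimal segment length $n_0\le n/2$. There are $N=n-2n_0+1$ splits $\tau\in[n_0,n-n_0]$. For each of them put

$$L(\tau)=\inf_{\mathcal H}\ell_{(0,\tau]}+\inf_{\mathcal H}\ell_{(\tau,n]}.$$

**Algorithm 1 (detection).** Compute $PLR^\tau=L(\tau)-\inf_{\mathcal H}\ell_{(0,n]}$ and $CPLR=\sum_{\tau=n_0}^{n-n_0}PLR^\tau$. Compare the standardized statistic in Theorem 1 with a normal quantile.

**Algorithm 2 (localization).** Output a minimizer $\widehat\tau$ of $L(\tau)$ over $n_0\le\tau\le n-n_0$.

Both algorithms need some trimming. For example, if $J$ vanishes on quadratic polynomials, a one-point segment has $\inf\ell_I=-\infty$.

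### S.1.1 Assumption and Main Results

Write $Pf=\int fe^{\eta_0}dx$ and $\langle f,g\rangle=P(fg)+\lambda J(f,g)$, and let $\|\cdot\|$ be the corresponding norm.

**Assumption 1.** *The space $\mathcal H$ is an RKHS under $\langle\cdot,\cdot\rangle$. It has an orthogonal basis $\{\phi_\nu\}$, not depending on $\lambda$, such that for some $m>1/2$,*

$$P(\phi_\mu\phi_\nu)=1_{\mu=\nu},\qquad J(\phi_\mu,\phi_\nu)=\rho_\nu1_{\mu=\nu},\qquad \|\phi_\nu\|_{\sup}\le C_\phi,\qquad 1+\rho_\nu\asymp\nu^{2m}.$$

For Sobolev smoothness $s$ in dimension $d$, the exponent is $m=s/d$. Put $h=\lambda^{1/(2m)}$ and $s_k=\sum_\nu(1+\lambda\rho_\nu)^{-k}$. Define $c^\tau\in\mathbb R^n$ by $c_i^\tau=\sqrt{(n-\tau)/\tau}$ for $i\le\tau$ and $c_i^\tau=-\sqrt{\tau/(n-\tau)}$ for $i>\tau$. Let

$$\Delta=\sum_{\tau=n_0}^{n-n_0}c^\tau(c^\tau)^T,\qquad \mu_T=\operatorname{tr}(\Delta)\,s_1,\qquad \sigma_T^2=2\operatorname{tr}(\Delta^2)\,s_2 .$$

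**Theorem 1.** *Suppose that Assumption 1 holds, $h\to0$ and $n_0h^2\to\infty$. Under $H_0$,*

$$\frac{-2n\,CPLR-\mu_T}{\sigma_T}\xrightarrow{d}N(0,1).$$

**Theorem 2.** *Suppose that Assumption 1 holds, $h\to0$ and $n_0h^2\to\infty$. Under $H_1$, with $n_0\le\tau_0\le n-n_0$ and $\tau_0/n$ bounded away from $0$ and $1$, we have $|\widehat\tau-\tau_0|=O_P(1)$. In particular, $|\widehat\tau-\tau_0|=O_P(h^{-1}+n\lambda)$, which is the rate in XSMD.*

I worked from the supplement of XSMD, which proves the theorems without restating them. The following comparisons therefore refer to its proofs.

- **Rates.** The display after their (S.8) needs $\tau^{1/2}h^{-3/2}((\tau h)^{-1}+h^{2m})\to0$ at every split, that is, $n_0h^5\to\infty$ and $nh^{4m-3}\to0$. Theorem 1 weakens the first condition and removes the second. When $n_0\asymp n$, its rate conditions are just $h\to0$ and $nh^2\to\infty$.
- **Normalization.** Their displays drop the factor $-2n$ on the way from $PLR^\tau$ to the Gaussian quadratic form $T$. It is restored here. The variance above is the one used in their characteristic function calculation.
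- **Localization.** The condition on $\tau_0/n$ is implicit in their (S.16) and the display after it, which use the rate $(nh)^{-1}+\lambda$ on both sides of the change. Their Algorithm 2 lists all $\tau$, but their proof starts from $\tau\ge n_0$.

### S.1.2 Relation to Earlier Work

The proof in XSMD builds on Shang and Cheng [2013] and Xing et al. [2019]. It obtains a rate for the estimators from two contraction mappings and a Banach space exponential inequality. It then derives a Bahadur representation, expands the likelihood ratio, applies the strong approximation of Götze and Zaitsev [2011], and expands a characteristic function. None of these steps is used here. Lemma S.1 reduces the statistic directly to a quadratic form, and moments of order at most four finish the proof.

Spokoiny [2022] gives a more direct general route to Wilks expansions, which confines the estimator to a ball and bounds the Taylor error over that ball. In the present model the resulting cubic bound is of order $h^{-1/2}\|g\|^3$, which would require $n_0h^3\to\infty$. Lemma S.1 needs no ball, and its cubic term is evaluated at a sample mean.

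Several ingredients are borrowed. Centering at the penalized population minimizer appears in Cox and O'Sullivan [1990], Spokoiny [2022] and XSMD. Reading a maximized likelihood as a convex conjugate is classical, and Chardon et al. [2026] use it for nonasymptotic Wilks bounds. Lemma S.2 is a convexity bound of the kind in Bach [2010]. The martingale treatment of quadratic forms follows Hall [1984] and de Jong [1987], and Wang et al. [2019] prove a normal limit for a similar sum of squared CUSUM norms. The last step for Theorem 2 is the random walk argument of Hinkley [1970].

## S.2 Technical Preliminaries

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large.

Let $K_x=\sum_\nu\phi_\nu(x)\phi_\nu/(1+\lambda\rho_\nu)$ be the reproducing kernel, and put $\kappa=C_\phi\sqrt{s_1}$. Then

$$\|K_x\|\le\kappa,\qquad\text{and hence}\qquad\|g\|_{\sup}\le\kappa\|g\|. \tag{S.1}$$

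Since $1+\lambda\rho_\nu\asymp1+(h\nu)^{2m}$, comparison with an integral gives $s_1\asymp s_2\asymp h^{-1}$. The hypotheses of the theorems therefore give

$$s_2\asymp\kappa^2\to\infty,\qquad \kappa^2\lambda\to0,\qquad \kappa^4/n_0\to0. \tag{S.2}$$

The bounds on $\phi_\nu$ and $\rho_\nu$ are used only through (S.1) and (S.2).

Put $\xi_i=K_{X_i}-\mathbb EK_{X_i}$ and $u_I=|I|^{-1}\sum_{i\in I}\xi_i$. Then

$$\langle\xi_i,g\rangle=g(X_i)-\mathbb Eg(X_i),\qquad\|\xi_i\|\le2\kappa,\qquad\mathbb E\|\xi_i\|^2\le\kappa^2 .$$

Under $H_0$ we also have

$$\mathbb E\langle\xi_i,g\rangle^2\le Pg^2\le\|g\|^2,\qquad \mathbb E\max_{n_0\le t\le n}\|u_{(0,t]}\|^2\le4\kappa^2/n_0 . \tag{S.3}$$

The second bound is Doob's $L^2$ inequality, because i.i.d. sample means form a reverse martingale. It holds equally for the segments $(n-t,n]$.

Finally, we use the Lyapunov form of the martingale central limit theorem [Billingsley, 1995, Theorem 35.12]. It states that if an array of martingale differences $D_j$ and numbers $\sigma=\sigma_n>0$ satisfy

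$$\sigma^{-2}\sum_j\mathbb E[D_j^2\mid\mathcal F_{j-1}]\xrightarrow{P}1,\qquad\sigma^{-4}\sum_j\mathbb ED_j^4\to0, \tag{S.4}$$

then $\sigma^{-1}\sum_jD_j\xrightarrow{d}N(0,1)$.

## S.3 Additional Lemmas

All three lemmas are deterministic. Write $\psi(s)=e^s-1-s\ge0$.

**Lemma S.1.** *Let $w$ be a measurable function with $\|w-1\|_{\sup}\le1/2$, and define*

$$G(u)=\sup_{g\in\mathcal H}\Big\{\langle u,g\rangle-P[w\psi(g)]-\frac\lambda2J(g)\Big\}.$$

*If $u\in\mathcal H$ and $\|u\|_{\sup}\le1/4$, then*

$$\Big|G(u)-\frac12\|u\|^2\Big|\le P\big(4|u|^3+|w-1|u^2\big).$$

This is the whole likelihood expansion. The next lemma supplies the point at which it is centered.

**Lemma S.2.** *Let $F_v(g)=P\psi(g)+\frac\lambda2J(g)-\langle v,g\rangle$. Then $F_0(g)\ge\|g\|^2/(2+\kappa\|g\|)$. If $\kappa\|v\|\le1/2$, then $F_v$ has a minimizer, of norm at most $4\|v\|$.*

To connect $F_v$ with the likelihood, define $\beta\in\mathcal H$ by $\langle\beta,g\rangle=\lambda J(\eta_0,g)$. By Cauchy–Schwarz, $\|\beta\|\le\sqrt{\lambda J(\eta_0)}=o(1/\kappa)$. If the observations in $I$ have log-density $\eta_0$, substitution gives

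$$\ell_I(\eta_0+g)-\ell_I(\eta_0)=|I|\,F_{u_I-\beta}(g). \tag{S.5}$$

The last lemma describes the weights of the quadratic form.

**Lemma S.3.** *For $n\ge6$, the matrix $A=\Delta/(nN)$ satisfies*

$$\operatorname{tr}A=1,\qquad A_{ij}^2\le A_{ii}A_{jj},\qquad\sum_iA_{ii}^2\le\frac1{n_0},\qquad\frac1{81}\le\operatorname{tr}(A^2)\le1 .$$

## S.4 Proof of Theorem 1

**Step 1: centering.** By Lemma S.2, $F_{-\beta}$ has a minimizer $b$ with $\|b\|\le C\sqrt\lambda$. Put $\eta_\lambda=\eta_0+b$ and $w=e^b$, both nonrandom. By (S.1) and (S.2),

$$\|w-1\|_{\sup}\to0,\qquad P|w-1|\le2\|b\|\le C\sqrt\lambda .$$

The first order condition for $b$ is $P[(w-1)g]+\lambda J(\eta_\lambda,g)=0$ for all $g\in\mathcal H$. It gives

$$\ell_I(\eta_\lambda+g)-\ell_I(\eta_\lambda)=|I|\Big\{P[w\psi(g)]+\frac\lambda2J(g)-\langle u_I,g\rangle\Big\}.$$

Thus $\inf\ell_I=\ell_I(\eta_\lambda)-|I|G(u_I)$. The terms $\ell_I(\eta_\lambda)$ are additive in $I$, so they cancel in the likelihood ratio:

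$$-PLR^\tau=\tau G(u_{(0,\tau]})+(n-\tau)G(u_{(\tau,n]})-nG(u_{(0,n]}). \tag{S.6}$$

**Step 2: reduction to a quadratic form.** By (S.2) and (S.3), with probability tending to one, $\kappa\|u_I\|\le1/4$ for all segments in (S.6) and all splits simultaneously. On this event the infima are attained, by (S.5) and Lemma S.2. Also, by Lemma S.1, $|I|G(u_I)$ differs from $\frac12|I|\|u_I\|^2$ by at most

$$r_I=|I|\,P\big(4|u_I|^3+|w-1|u_I^2\big).$$

Fix $x$ and let $t=|I|$, so that $t\ge n_0\ge\kappa^2$. The number $u_I(x)$ is the mean of $t$ i.i.d. centered variables $\langle\xi_i,K_x\rangle$. These are bounded by $2\kappa^2$, and by (S.3) their variance is at most $\kappa^2$. Hence

$$\mathbb Eu_I(x)^2\le\frac{\kappa^2}t,\qquad\mathbb Eu_I(x)^4\le\frac{3\kappa^4}{t^2}+\frac{4\kappa^6}{t^3}\le\frac{7\kappa^4}{t^2}.$$

By Cauchy–Schwarz, $\mathbb E|u_I(x)|^3\le3\kappa^3t^{-3/2}$. Integrating in $x$ and using (S.2), we get, uniformly in $I$,

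$$\mathbb Er_I\le C\big(\kappa^3n_0^{-1/2}+\kappa^2\sqrt\lambda\big)=o(\kappa).$$

The quadratic terms combine as

$$\tau\|u_{(0,\tau]}\|^2+(n-\tau)\|u_{(\tau,n]}\|^2-n\|u_{(0,n]}\|^2=\frac{\tau(n-\tau)}n\|u_{(0,\tau]}-u_{(\tau,n]}\|^2=\frac1n\Big\|\sum_ic_i^\tau\xi_i\Big\|^2 .$$

Average (S.6) over $\tau$ and apply Markov's inequality to the average of the remainders. This gives

$$-\frac2N\,CPLR=Q+o_P(\kappa),\qquad Q=\sum_{i,j}A_{ij}\langle\xi_i,\xi_j\rangle. \tag{S.7}$$

**Step 3: normality of $Q$.** Put $\sigma^2=2\operatorname{tr}(A^2)s_2$. By Lemma S.3 and (S.2), $\sigma\asymp\kappa$.

The covariance operator $\Gamma$ of $\xi_1$ satisfies $\langle f,\Gamma g\rangle=P(fg)-Pf\,Pg$. The first form on the right has eigenvalues $(1+\lambda\rho_\nu)^{-1}$. The second has rank and norm at most one. Therefore

$$0\le\Gamma\le\mathrm{id},\qquad\operatorname{tr}\Gamma=s_1+O(1),\qquad\operatorname{tr}(\Gamma^2)=s_2+O(1).$$

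The diagonal part $\sum_iA_{ii}\|\xi_i\|^2$ of $Q$ has mean $\operatorname{tr}\Gamma$ and variance at most $16\kappa^4/n_0\to0$. Hence

$$Q-s_1=\sum_jD_j+O_P(1),\qquad D_j=2\langle v_j,\xi_j\rangle,\qquad v_j=\sum_{i<j}A_{ij}\xi_i. \tag{S.8}$$

The $D_j$ are martingale differences for the filtration generated by the observations. Their conditional variances are $4\langle v_j,\Gamma v_j\rangle$, and the sum of these has mean

$$4\operatorname{tr}(\Gamma^2)\sum_{i<j}A_{ij}^2=2\operatorname{tr}(\Gamma^2)\Big(\operatorname{tr}(A^2)-\sum_iA_{ii}^2\Big)=(1+o(1))\sigma^2 .$$

One variance bound now verifies both conditions in (S.4). Let $B$ be $\Gamma$ or $\mathrm{id}$. The variables $\langle\xi_i,B\xi_k\rangle$, $i\le k$, are pairwise uncorrelated. Their variance is at most $16\kappa^4$ when $i=k$. When $i<k$ it is at most $\mathbb E\|B\xi_k\|^2\le\kappa^2$, by (S.3). Lemma S.3 then gives

$$\operatorname{Var}\langle v_j,Bv_j\rangle\le16\kappa^4\sum_iA_{ij}^4+2\kappa^2\Big(\sum_iA_{ij}^2\Big)^2\le\Big(\frac{16\kappa^4}{n_0}+2\kappa^2\Big)A_{jj}^2\le C\kappa^2A_{jj}^2 .$$

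Take $B=\Gamma$. By the triangle inequality in $L^2$, the sum of the conditional variances has standard deviation at most $C\kappa\sum_jA_{jj}=C\kappa=o(\sigma^2)$. This proves the first condition.

Take $B=\mathrm{id}$. Since $\mathbb E\|v_j\|^2\le\kappa^2A_{jj}$, we get $\mathbb E\|v_j\|^4\le C\kappa^4A_{jj}^2$. As $|D_j|\le4\kappa\|v_j\|$,

$$\sum_j\mathbb ED_j^4\le C\kappa^8/n_0=o(\sigma^4).$$

This proves the second condition.

By (S.7) and (S.8), $(-2\,CPLR/N-s_1)/\sigma\xrightarrow{d}N(0,1)$. Multiplying the numerator and denominator by $nN=\operatorname{tr}\Delta$ gives the theorem. $\square$

### S.4.1 Proof of Theorem 2

The argument uses only (S.1), (S.2), Lemma S.2 and maximal inequalities for the sample. The function $\delta=\eta_p-\eta_q$ is bounded, so the norms built from $\eta_p$ and $\eta_q$ are equivalent uniformly in $\lambda$. By reversing time, it therefore suffices to treat $n_0\le\tau\le\tau_0$. Write $M=(\tau,\tau_0]$ and $R=(\tau_0,n]$. All $o_P$ terms below are uniform in $\tau$ and do not depend on $g$.

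**The left fit.** By (S.3), applied to the first $\tau_0$ observations, $v=u_{(0,\tau]}-\beta$ satisfies $\kappa\|v\|=o_P(1)$. By (S.5) and Lemma S.2, with probability tending to one each $\ell_{(0,\tau]}$ has a minimizer $\widehat\eta_p$, and

$$\kappa\|\widehat\eta_p-\eta_p\|=o_P(1),\qquad \ell_{(0,\tau]}(\eta_p)-\ell_{(0,\tau]}(\widehat\eta_p)\le4n\|v\|^2=o_P(n/\kappa^2). \tag{S.9}$$

**The right fit.** Expand $\ell_M$ at $\eta_p$ and $\ell_R$ at $\eta_q$. Using $\psi\ge0$, $J\ge0$, $e^{\eta_q}\ge ce^{\eta_p}$ and $|R|\ge cn$, we obtain

$$\begin{aligned}
\ell_M(\eta_q+g)-\ell_M(\eta_p)&\ge-\sum_{i\in M}\langle\xi_i,g-\delta\rangle-\frac{n\lambda}2J(\eta_p),\\
\ell_R(\eta_q+g)-\ell_R(\eta_q)&\ge-\sum_{i\in R}\langle\xi_i,g\rangle+cnF_0(g)-n\sqrt{\lambda J(\eta_q)}\,\|g\| .
\end{aligned}$$

By Doob's inequality, the partial sums of $\xi_i$ are uniformly $O_P(\kappa\sqrt n)$ in norm, and those of $\langle\xi_i,\delta\rangle$ are uniformly $O_P(\sqrt n)$. Add the two inequalities and put $y=\kappa\|g\|$. Lemma S.2 and (S.2) give

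$$\frac{\kappa^2}n\Big\{\ell_{(\tau,n]}(\eta_q+g)-\ell_M(\eta_p)-\ell_R(\eta_q)\Big\}\ge\frac{cy^2}{2+y}-o_P(1)(1+y). \tag{S.10}$$

So with probability tending to one, each $\ell_{(\tau,n]}$ is coercive. Being convex and continuous, it has a minimizer $\widehat\eta_q$.

From now on consider only those $\tau<\tau_0$ with $L(\tau)\le L(\tau_0)$. Since $L(\tau_0)\le\ell_{(0,\tau_0]}(\eta_p)+\ell_R(\eta_q)$, (S.9) shows that the left side of (S.10) is at most $o_P(1)$ at $g=\widehat\eta_q-\eta_q$. Hence $\kappa\|\widehat\eta_q-\eta_q\|=o_P(1)$. Both fits are therefore consistent in the supremum norm, and both satisfy $\int e^{\widehat\eta}dx=1+o_P(1)$ and $\lambda J(\widehat\eta)=o_P(1)$.

**Moving the split.** Keep these two fits and move the split to $\tau_0$. The inequality

$$L(\tau)\le L(\tau_0)\le\ell_{(0,\tau_0]}(\widehat\eta_p)+\ell_R(\widehat\eta_q)$$

reduces to $\ell_M(\widehat\eta_q)\le\ell_M(\widehat\eta_p)$. By the consistency just proved,

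$$\frac1{|M|}\sum_{i\in M}\delta(X_i)\le o_P(1).$$

Read backwards from $\tau_0$, the variables $\delta(X_i)$ are i.i.d. with a fixed law. Their mean $P\delta$ is a Kullback–Leibler divergence and is positive. By the strong law, the probability that some such average of more than $k$ terms is below $P\delta/2$ is at most a number $\varepsilon_k\to0$ that does not depend on $n$. Thus $\limsup_n\Pr(\widehat\tau<\tau_0-k)\le\varepsilon_k$. $\square$

### S.4.2 Proof for Lemmas S.1, S.2 and S.3

*Proof of Lemma S.1.* Since $\langle u,g\rangle=P(ug)+\lambda J(u,g)$, the expression being maximized equals

$$P[ug-w\psi(g)]+\frac\lambda2J(u)-\frac\lambda2J(g-u).$$

For a lower bound, take $g=u$. For an upper bound, drop the last term and maximize the integrand separately at each point. With $\psi^*(y)=\sup_s\{ys-\psi(s)\}=(1+y)\log(1+y)-y$, this gives

$$P[u^2-w\psi(u)]\ \le\ G(u)-\frac\lambda2J(u)\ \le\ P[w\psi^*(u/w)].$$

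On $[-1/2,1/2]$, the third derivatives of $\psi$ and $\psi^*$ are at most $4$ in absolute value, so both functions are within $|y|^3$ of $y^2/2$. Since $|u|\le1/4$ and $1/2\le w\le3/2$, both integrands are within $4|u|^3+|w-1|u^2$ of $u^2/2$. Finally, $\frac12Pu^2+\frac\lambda2J(u)=\frac12\|u\|^2$. $\square$

*Proof of Lemma S.2.* We have $\psi(s)\ge s^2/(2+|s|)$. This is clear for $s\ge0$. For $s=-t<0$ it says that $(2+t)e^{-t}-2+t\ge0$, and this function vanishes at $0$ and has derivative $1-(1+t)e^{-t}\ge0$. The bound on $F_0$ now follows from (S.1).

If $F_v(g)\le0$, that bound gives $\|g\|\le\|v\|(2+\kappa\|g\|)$, and so $\|g\|\le4\|v\|$. The set $\{F_v\le0\}$ is thus bounded, and it contains $0$. A continuous convex function on a Hilbert space with a nonempty bounded sublevel set attains its minimum in that set. $\square$

*Proof of Lemma S.3.* The matrix $A$ is positive semidefinite, which gives $A_{ij}^2\le A_{ii}A_{jj}$. Since $|c^\tau|^2=n$ and $(c_i^\tau)^2\le n/n_0$, we have $\operatorname{tr}A=1$ and $A_{ii}\le1/n_0$. The upper bounds follow.

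At least $N/3$ of the splits lie in $[n/4,3n/4]$. For any two of these with $\tau\le\tau'$,

$$(c^\tau)^Tc^{\tau'}=n\sqrt{\frac{\tau(n-\tau')}{\tau'(n-\tau)}}\ge\frac n3 .$$

Hence $\operatorname{tr}(A^2)=(nN)^{-2}\sum_{\tau,\tau'}\big((c^\tau)^Tc^{\tau'}\big)^2\ge1/81$. $\square$
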